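# The control determines the regularity of the adjoint state in Dirichlet boundary control on Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unconstrained Dirichlet boundary control of the Poisson equation with $L^2$ cost, the optimal control $u$ is a multiple of the normal derivative of the adjoint state $z$. We prove that, on every bounded Lipschitz domain and for $0<s\le1$, one has $u\in H^s(\Gamma)$ if and only if $z\in H^{3/2+s}(\Omega)$. The desired state is assumed to lie in $L^2(\Omega)$ for $s\le 1/2$, in $H^{s-1/2}(\Omega)$ for $1/2<s<1$, and in $H^1(\Omega)$ for $s=1$. The equivalence holds for each individual solution, and $u$ may vanish or change sign. Consequently, the $H^1(\Omega)\times H^1_0(\Omega)$ formulation of Du and Cai is solvable exactly when $z\in H^2(\Omega)$. On quasi-uniform meshes of a polytope, its finite element states converge in $H^1(\Omega)$ in that case and blow up in $H^1(\Omega)$ otherwise.

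## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer unit normal $\mathbf n$. Given $\gamma>0$, $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$, we study the problem

$$\min_{u\in L^2(\Gamma)}\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\gamma2\|u\|^2_{L^2(\Gamma)},\qquad -\Delta y=f\ \text{ in }\Omega,\quad y=u\ \text{ on }\Gamma. \tag{1.1}$$

Its solution is characterized by an adjoint state $z$ satisfying

$$-\Delta z=y-y_d\ \text{ in }\Omega,\qquad z=0,\quad \partial_{\mathbf n}z=\gamma u\ \text{ on }\Gamma. \tag{1.2}$$

Du and Cai [12] eliminated $u$ and posed the system for $(y,z)$ in $H^1(\Omega)\times H_0^1(\Omega)$. They motivate this choice by a list of cases, in which a control in $L^2(\Gamma)$, $H^{1/2}(\Gamma)$ or $H^1(\Gamma)$ is said to require an adjoint state in $H^{3/2}(\Omega)$, $H^2(\Omega)$ or $H^{5/2}(\Omega)$, respectively.

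We ask whether this is really required. The inclusion $z\in H^{3/2}(\Omega)$ always holds [18], and it cannot be improved even on $C^1$ domains [8]. The other two cases are not clear in either direction, because $\nabla z=\gamma u\,\mathbf n$ on $\Gamma$ and $\mathbf n$ is merely bounded.

The regularity theory behind the error estimates in [6, 21, 3, 24] goes from $z$ to $u$ and uses the shape of the domain. Apel et al. [2] treated polygons by singular expansions. That $z\in H^2(\Omega)\cap H_0^1(\Omega)$ implies $\partial_{\mathbf n}z\in H^{1/2}(\Gamma)$ was shown by Casas et al. [5] for convex polygons, and by Pfefferer and Vexler [24] for convex polyhedra. On general Lipschitz domains, the normal derivatives of such functions are known to be the $q$ for which the *vector field* $q\mathbf n$ lies in $H^{1/2}(\Gamma)$ [13, 22]. This does not say whether regularity of the scalar $q$ suffices.

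The direction from $u$ to $z$ is a free boundary question. Alt and Caffarelli [1], Caffarelli [4], Jerison [16], Kenig and Toro [19], and recently Domingo-Pasarin and Ros-Oton [10] deduce regularity of a flat or Lipschitz boundary from that of a normal derivative. These results concern positive solutions with a nondegenerate normal derivative, in Hölder, smooth or VMO classes. An optimal control may vanish and change sign, and the boundary need not be regular where it does.

This paper proves that, for $z\in H_0^1(\Omega)$ and $0<s\le1$,

$$\partial_{\mathbf n}z\in H^s(\Gamma)\iff z\in H^{3/2+s}(\Omega),$$

provided $\Delta z\in H^{\max\{0,s-1/2\}}(\Omega)$ if $s<1$, and $\Delta z\in H^1(\Omega)$ if $s=1$. This covers all positive orders for which $H^s(\Gamma)$ is intrinsically defined. We also obtain versions in $W^{2,p}$, $2\le p<\infty$, and in $C^{1,s}$. The idea is to estimate the oscillation of the gradient, rather than that of the normal, by the distance of the gradient from the fields $c\,\mathbf n+a$ with constant $c$ and $a$. The resulting inequality is uniform in $c$, so zeros of the control do no harm.

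The paper is arranged as follows. Section 2 recalls the variational formulation and the results we cite. Section 3 proves the oscillation estimate, and Section 4 the regularity theorems. Sections 5 and 6 apply them to the continuous and the discrete problem. Section 7 gives two examples.

## 2 A variational formulation

We write $\|\cdot\|_t$ and $\|\cdot\|_{t,\Gamma}$ for the norms of $H^t(\Omega)$ and $H^t(\Gamma)$, and omit $t=0$. Let $\sigma$ be surface measure, $\nu=-\mathbf n$ and $\delta=\operatorname{dist}(\cdot,\Gamma)$. Let $\Phi$ be the fundamental solution of $\Delta$. A tilde denotes extension by zero. Constants in $\lesssim$ and $\approx$ may depend on $\Omega$ and on the exponents.

A *graph domain* is a set $D=\{x_d>\varphi(x')\}$ with $\varphi(0)=0$ and $|\nabla\varphi|\le M$. Its inner normal satisfies $\nu_d\ge\kappa:=(1+M^2)^{-1/2}$. We fix $M$ and $r_0$ so that, for every $\xi\in\Gamma$, the set $\Omega$ agrees with a graph domain in $B_{4r_0/\kappa}(\xi)$, in suitable coordinates centred at $\xi$.

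Besides the standard trace theorems, including $H^{s+1/2}(\Omega)\to H^s(\Gamma)$ for $0<s<1$ [7], we use the following facts.

**Lemma 1.**

(i) ([17, 18]) *A harmonic $v\in H^1(\Omega)$ belongs to $H^{3/2}(\Omega)$ if and only if $v|_\Gamma\in H^1(\Gamma)$, with equivalent norms. In that case $\nabla v$ has nontangential limits a.e., and its nontangential maximal function has $L^2(\Gamma)$ norm $\lesssim\|v\|_{1,\Gamma}$.*

(ii) ([18, Theorems 4.1, 4.2]) *If $v$ is harmonic in $\Omega$, $j\ge0$ is an integer and $0<t\le1$, then $\|v\|_{j+t}\lesssim\|\delta^{1-t}\nabla^{j+1}v\|+\|v\|_j$.*

(iii) ([15, 9]) *A bounded harmonic function in a graph domain has nontangential limits $\sigma$-a.e., and lies between their essential infimum and supremum.*

(iv) (see [14]) *If $k\in C^\infty(\mathbb R^d\setminus\{0\})$ is odd and homogeneous of degree $1-d$, then*
$$\int_{\mathbb R^d\setminus\Gamma}\delta\,|\nabla k*(\psi\sigma)|^2\lesssim\|\psi\|_\Gamma^2,\qquad \int_{B_r(\xi)\setminus\Gamma}\delta\,|\nabla k*\sigma|^2\lesssim r^{d-1}\quad(\xi\in\Gamma).$$

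(v) ([11]) *Let $q\in H^1(\mathbb R^{d-1})$, and let $r\beta(x',r)$ be the root mean square error of the best affine approximation of $q$ on the ball $B'_r(x')$. Then $\iint\beta^2\,dx'\,dr/r\lesssim\|\nabla q\|_{L^2}^2$.*

For $g\in L^2(\Omega)$, let $z_g\in H_0^1(\Omega)$ solve $-\Delta z_g=g$. Its normal derivative is defined by

$$(\partial_{\mathbf n}z_g,\phi)_\Gamma=(\nabla z_g,\nabla\phi)-(g,\phi)\qquad\forall\phi\in H^1(\Omega). \tag{2.1}$$

Subtracting a Newton potential and applying (i) gives

$$\|z_g\|_{3/2}+\|\partial_{\mathbf n}z_g\|_\Gamma\lesssim\|g\|. \tag{2.2}$$

The state in (1.1) is $y=y_f+\mathcal Hu$. Here $y_f\in H_0^1(\Omega)$ solves $-\Delta y_f=f$, and $(\mathcal Hu,g)=-(u,\partial_{\mathbf n}z_g)_\Gamma$ for all $g\in L^2(\Omega)$. For $u\in H^{1/2}(\Gamma)$, the function $\mathcal Hu$ is the usual harmonic extension. By strict convexity, (1.1) has a unique solution, and (1.2) is necessary and sufficient for optimality.

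The formulation of [12] asks for $(y,z)\in H^1(\Omega)\times H_0^1(\Omega)$ such that

$$\begin{aligned}(\nabla y,\nabla\psi)&=(f,\psi)&&\forall\psi\in H_0^1(\Omega),\\ (\nabla z,\nabla\phi)-\gamma(y,\phi)_\Gamma-(y,\phi)&=-(y_d,\phi)&&\forall\phi\in H^1(\Omega).\end{aligned} \tag{2.3}$$

**Lemma 2.** *Problem (2.3) is solvable if and only if the optimal control lies in $H^{1/2}(\Gamma)$. Its only solution is then the pair of optimal state and adjoint state.*

*Proof.* The first equation says that $y=y_f+\mathcal H(y|_\Gamma)$. By (2.1), the second says that $z=z_{y-y_d}$ and $\partial_{\mathbf n}z=\gamma y|_\Gamma$. So (2.3) is the optimality system with the additional requirement $u\in H^{1/2}(\Gamma)$. ∎

## 3 Harmonic fields and preliminary results

In this section $D$ is a graph domain, $\sigma$ and $\nu$ refer to $\partial D$, and balls are centred at $0$.

We call $P\in L^2(D\cap B_R;\mathbb R^d)$ a *harmonic field in $B_R$* if it is divergence free and curl free, and the translates $P(\cdot+te_d)$ converge in $L^2_{\rm loc}(\partial D\cap B_R)$, as $t\downarrow0$, to a function in $L^2(\partial D\cap B_R)$. This limit is also denoted by $P$.

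Put $T(P)=|P|^2I-2P\otimes P$. Applying Gauss' theorem to the translates and letting $t\downarrow0$ gives, in $\mathcal D'(B_R)$,

$$\operatorname{div}\tilde P=(P\cdot\nu)\sigma,\qquad\operatorname{curl}\tilde P=(\nu\wedge P)\sigma,\qquad\operatorname{div}T(\tilde P)=T(P)\nu\,\sigma. \tag{3.1}$$

The last formula is Rellich's identity. Note also that $\nabla1_D=\nu\sigma$. Define

$$\{F\}_r^2=r^{-d}\int_{D\cap B_r}|F|^2,\qquad[F]_r^2=r^{1-d}\int_{\partial D\cap B_r}|F|^2d\sigma,\qquad\operatorname{osc}(F;r)=\min_a[F-a]_r,$$

$$E(r)=\min_{a\in\mathbb R^d}\{P-a\}_r,\qquad\Theta(r)=\min_{c\in\mathbb R,\ a\in\mathbb R^d}[P-c\nu+a]_r .$$

Adding a constant vector to $P$ changes neither $E$ nor $\Theta$.

**Lemma 3.** *If $P$ is a harmonic field in $B_{2r}$, then $[P]_r\le C(d,M)\big(\{P\}_{2r}+\Theta(2r)\big)$.*

*Proof.* Scale to $r=1$ and put $\mathcal E=\{P\}_2+\Theta(2)$. On $\partial D$ write $P=c\nu-a+\varepsilon$ with $[\varepsilon]_2=\Theta(2)$. Fix $0\le\eta\in C_c^\infty(B_2)$ with $\eta=1$ on $B_1$, and let $\langle\cdot\rangle$ be the mean with respect to $\eta\sigma$. The vector $\bar\nu=\langle\nu\rangle$ satisfies $|\bar\nu|\ge\kappa$.

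Testing the first two identities in (3.1) with $\eta$ gives
$$|c-a\cdot\bar\nu|+|\bar\nu\wedge a|\lesssim\mathcal E.$$
Hence $|a-a^*|\lesssim\mathcal E$ for $a^*=c\bar\nu/|\bar\nu|^2$, and $P_0=c\nu-a^*$ satisfies $[P-P_0]_2\lesssim\mathcal E$. Direct computation gives
$$T(P_0)\nu=(|a^*|^2-c^2)\nu+2(c-a^*\cdot\nu)a^*.$$
Since $a^*\cdot\bar\nu=c$, we have $\langle|P_0|^2\rangle=|a^*|^2-c^2$, and therefore
$$\langle T(P_0)\nu\rangle=\langle|P_0|^2\rangle\,\bar\nu .$$
The third identity in (3.1) gives $|\langle T(P)\nu\rangle|\lesssim\mathcal E^2$. As $T$ is quadratic,
$$\kappa\langle|P_0|^2\rangle\lesssim\mathcal E^2+\mathcal E\langle|P_0|^2\rangle^{1/2}.$$
Thus $[P_0]_1\lesssim\mathcal E$, and the claim follows. ∎

The next lemma is a global form of Caffarelli's theorem on Lipschitz free boundaries [4]. Since our notion of solution is different, we give a proof, using the hodograph transform of [20].

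**Lemma 4.** *Let $U\in L^2_{\rm loc}(\mathbb R^d;\mathbb R^d)$ vanish outside $D$, with $\{U\}_R=O(R^\alpha)$ as $R\to\infty$ for some $\alpha<1$. Suppose that, for constants $c,C_0\ge0$,*
$$\operatorname{curl}U=0,\qquad 0\le\operatorname{div}U\le C_0\sigma,\qquad\operatorname{div}T(U)=-c^2\nu\sigma\qquad\text{in }\mathbb R^d.$$
*Then $U$ is constant in $D$.*

*Proof.* Let $\mu=\operatorname{div}U$ and fix $x_0\notin\overline D$. The field
$$U_1(x)=\int\big(\nabla\Phi(x-y)-\nabla\Phi(x_0-y)\big)\,d\mu(y)$$
has the same divergence and curl as $U$. Since $\mu(B_R)\lesssim R^{d-1}$, the mean of $|U_1|$ over $B_R$ is $O(\log R)$. So $U-U_1$ is harmonic in $\mathbb R^d$ with sublinear growth, hence constant.

Let $x^\pm=(x',\varphi(x')\pm t)$ with $t>0$. Then $U(x^-)=0$, and
$$|U(x^+)|=|U_1(x^+)-U_1(x^-)|\lesssim C_0\int_{\mathbb R^{d-1}}\frac{t\,dy'}{(t+|y'-x'|)^d}\lesssim C_0 .$$
By Lemma 1(iii), $U$ is a harmonic field in every ball. Comparing the hypotheses with (3.1) gives $U=c\nu$ a.e. on $\partial D$. If $c=0$, then $U=0$. Otherwise we normalize $c=1$, and Lemma 1(iii) gives $|U|\le1$ and $U_d\ge\kappa$ in $D$.

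Write $U=\nabla p$ with $p=0$ outside $D$. The map $x\mapsto(x',p(x))$ is bi-Lipschitz from $D$ onto $\{t>0\}$. Denote its inverse by $(x',\psi(x',t))$, so that $\psi(\cdot,0)=\varphi$. The gradient $\nabla\psi=(-U',1)/U_d$ stays in a compact convex subset of $\{\eta_d>0\}$. On this set the function
$$L(\eta)=\frac{1+|\eta'|^2}{\eta_d}+\eta_d$$
has a uniformly positive Hessian, and $\nabla L(\nabla\psi)=(-2U',1-|U|^2)$.

Test the last component of $\operatorname{div}(T(U)+1_DI)=0$ with a compactly supported Lipschitz function equal to $\zeta(x',p(x))$ in $D$. Since $U_d\,dx=dx'dt$, we obtain
$$\int_{t>0}\nabla L(\nabla\psi)\cdot\nabla\zeta\,dx'dt=0\qquad\forall\zeta\in C_c^\infty(\mathbb R^d).$$
For $\tau\in\mathbb R^{d-1}$, the bounded function $\psi(\cdot+\tau,\cdot)-\psi$ therefore solves a uniformly elliptic equation in divergence form, with zero conormal derivative on $\{t=0\}$. By even reflection and the De Giorgi–Moser Liouville theorem, it is constant. Hence $\varphi$ is affine and $\nu$ is constant. Lemma 1(iii) then gives $U=\nu$ in $D$. ∎

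The following estimate is the main tool. The scaling argument in its proof follows the pattern of Simon [25].

**Lemma 5.** *Let $0<\alpha<1$. If $P$ is a harmonic field in $B_R$, then for $0<r\le R$*
$$\frac{E(r)}{r^\alpha}\le C(d,M,\alpha)\Big(\frac{E(R)}{R^\alpha}+\sup_{r\le\rho\le R}\frac{\Theta(\rho)}{\rho^\alpha}\Big). \tag{3.2}$$

*Proof.* Suppose that (3.2) fails with constant $n$ for $D_n,P_n,r_n,R_n$. It still fails if $r_n$ is replaced by a maximum point of $\rho^{-\alpha}E_n(\rho)$ on $[r_n,R_n]$. After scaling, $r_n=1$ and
$$E_n(1)=1,\qquad E_n(\rho)\le\rho^\alpha,\qquad\Theta_n(\rho)\le\rho^\alpha/n\qquad(1\le\rho\le R_n).$$
Moreover $1\le R_n^{d/2}E_n(R_n)\le R_n^{\alpha+d/2}/n$, so $R_n\ge\rho_n:=n^{1/(d+1)}$.

Subtract a constant so that $P_n$ has mean zero on $D_n\cap B_1$. Comparing means on dyadic balls gives $\{P_n\}_\rho\lesssim\rho^\alpha$ for $1\le\rho\le R_n$. The bound on $\Theta_n(\rho_n)$ gives
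$$P_n=c_n\nu_n-a_n+\varepsilon_n\ \text{ on }\partial D_n\cap B_{\rho_n},\qquad\|\varepsilon_n\|_{L^2(\partial D_n\cap B_{\rho_n})}\to0 .$$
Changing the sign of $P_n$ if necessary, we assume $c_n\ge0$.

By Lemma 3, $[P_n]_\rho$ is bounded for each fixed $\rho$. By (3.1) and the trace theorem, the divergence and curl of $\tilde P_n$ are bounded in $H^{-3/4}_{\rm loc}(\mathbb R^d)$. Hence $\tilde P_n$ is bounded in $H^{1/4}_{\rm loc}(\mathbb R^d)$.

Along a subsequence, $\varphi_n\to\varphi$ locally uniformly and $\tilde P_n\to\tilde P$ in $L^2_{\rm loc}(\mathbb R^d)$. The limit vanishes outside the graph domain $D$ of $\varphi$. It is curl free in $D$ and satisfies $\{P\}_\rho\lesssim\rho^\alpha$ for $\rho\ge1$. It has mean zero on $D\cap B_1$, and $\{P\}_1=1$. Thus $P$ is not constant in $D$. After passing to a further subsequence, there are two cases.

*Case one: $c_n\to c<\infty$.* Then $a_n$ is bounded, and we may assume $a_n\to a$. The fields $U_n=(P_n+a_n)1_{D_n}$ converge in $L^2_{\rm loc}$ to $U=(P+a)1_D$. By (3.1), in the sense of distributions,
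$$\operatorname{curl}U_n=o(1),\qquad\operatorname{div}U_n=c_n\sigma_n+o(1),\qquad\operatorname{div}T(U_n)=-c_n^2\nabla1_{D_n}+o(1).$$
Every weak limit of $\sigma_n$ is at most $\kappa^{-1}\sigma$. So Lemma 4 applies to $U$, and $P$ is constant. This is a contradiction.

*Case two: $c_n\to\infty$.* Since $[c_n\nu_n-a_n]_\rho$ is bounded, we may assume that $a_n/c_n$ tends to a unit vector $e$ and that $[\nu_n-e]_\rho\to0$ for every $\rho$. Hence $D=\{x\cdot e>0\}$ and $\sigma_n\to\sigma$ weakly. Now
$$P_n\cdot\nu_n=\frac{c_n^2-|a_n|^2}{2c_n}+\frac{|c_n\nu_n-a_n|^2}{2c_n}+\varepsilon_n\cdot\nu_n .$$
The last two terms tend to zero in $L^1(\partial D_n\cap B_\rho)$. The first is therefore a bounded sequence of constants, which we may assume converges to some $\tau$.

It follows that $\operatorname{div}\tilde P=\tau\sigma$. Thus $P-\tau e$ is the gradient of a weak solution of the homogeneous Neumann problem in the half-space $D$. The even reflection of this solution is harmonic in $\mathbb R^d$, and its gradient grows sublinearly. So $P$ is constant, again a contradiction. ∎

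## 4 Analysis of regularity

Let $g\in L^2(\Omega)$, $z=z_g$ and $q=-\partial_{\mathbf n}z$. Extend $g$ to a compactly supported function on $\mathbb R^d$ of the same regularity. Let $w$ be $-\Phi*g$ times a smooth cut-off equal to one near $\overline\Omega$.

The function $v=z-w$ is harmonic in $\Omega$, and its trace $-w|_\Gamma$ lies in $H^1(\Gamma)$. By Lemma 1(i), $P=\nabla v$ is a harmonic field in $B_{r_0}(\xi)$ for every $\xi\in\Gamma$. We compute the curl and the divergence of $\nabla\tilde z=\tilde P+1_\Omega\nabla w$ by (3.1) and compare with (2.1). This gives

$$P=q\nu+V\ \text{ on }\Gamma,\quad\text{where }V=-\nabla w|_\Gamma,\qquad\text{and}\qquad\Delta\tilde z=q\sigma-g1_\Omega. \tag{4.1}$$

From now on the quantities of Section 3 are centred at $\xi\in\Gamma$. By (4.1),

$$\Theta(r)\le\operatorname{osc}(q;r)+\operatorname{osc}(V;r). \tag{4.2}$$

Put $r_1=\kappa r_0/16$, and let $d\lambda=d\sigma(\xi)\,dr/r$ on $\Gamma\times(0,r_1)$. To each $(\xi,r)$ we attach the sets
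$$W^+=\{x\in\Omega:|x-\xi|\le2r,\ \delta(x)\ge r\},\qquad W^-=\{x\notin\Omega:|x-\xi|\le3r,\ \delta(x)\ge r/2\}.$$
Suprema over empty sets are zero. A point $x\in\Omega$ with $\delta(x)<r_1$ lies in $W^+$ for a set of pairs $(\xi,r)$ of measure $\approx\delta(x)^{d-1}$. Hence, for $F\ge0$,

$$\int_{\Omega\cap\{\delta<r_1\}}F\,\frac{dx}\delta\lesssim\int\sup_{W^+}F\,d\lambda. \tag{4.3}$$

**Theorem 1.** *Let $(X,Y,Z)$ be one of the following triples.*

| | $X$ | $Y$ | $Z$ | range |
|---|---|---|---|---|
| (a) | $H^{3/2+s}(\Omega)$ | $H^s(\Gamma)$ | $H^{\max\{0,s-1/2\}}(\Omega)$ | $0<s<1$ |
| (b) | $W^{2,p}(\Omega)$ | $W^{1-1/p,p}(\Gamma)$ | $L^p(\Omega)$ | $2\le p<\infty$ |
| (c) | $C^{1,s}(\overline\Omega)$ | $C^{0,s}(\Gamma)$ | $L^{d/(1-s)}(\Omega)$ | $0<s<1$ |

*If $z\in H_0^1(\Omega)$ and $\Delta z\in Z$, then $z\in X$ if and only if $\partial_{\mathbf n}z\in Y$. Moreover,*
$$\|z\|_X+\|\Delta z\|_Z\approx\|\partial_{\mathbf n}z\|_Y+\|\Delta z\|_Z. \tag{4.4}$$

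*Proof.* In each case $\|w\|_X+\|V\|_Y+\|v\|_1\lesssim\|g\|_Z$.

Let $z\in X$. The trace theorem gives $P|_\Gamma\in Y$, and so $q\nu=P-V\in Y$. For a.e. $x,y$ in one chart,
$$|q(x)-q(y)|\le\kappa^{-1}|q(x)\nu(x)-q(y)\nu(y)|. \tag{4.5}$$
Indeed, if $q(x)$ and $q(y)$ have the same sign, compare the lengths of the two vectors. Otherwise compare their last components and use $\nu_d\ge\kappa$. Thus $\|q\|_Y\lesssim\|z\|_X+\|g\|_Z$.

Conversely, let $q\in Y$. Write $Y=W^{s,p}(\Gamma)$, with $p=2$ in (a), $s=1-1/p$ in (b), and $p=\infty$ in (c). For $2\le p<\infty$,
$$\operatorname{osc}(q;\rho)^p\lesssim\rho^{1-d}\int_{\Gamma\cap B_\rho(\xi)}|q(y)-q(\xi)|^p\,d\sigma(y),$$
and likewise for $V$. By (4.2) and Fubini's theorem, the norm of $\rho^{-s}\Theta(\rho)$ in $L^p(\Gamma\times(0,r_0);d\sigma\,d\rho/\rho)$ is $\lesssim\|q\|_Y+\|V\|_Y$. For $p=\infty$ this is immediate.

Fix $\alpha\in(s,1)$. We have $\Theta(\rho)\lesssim\Theta(\rho')$ for $\rho\le\rho'\le2\rho$. So Lemma 5 with $R=r_0/2$ gives, for $r\le r_0/2$,
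$$r^{-s}E(r)\lesssim r^{\alpha-s}\|P\|+\int_r^{r_0}\Big(\frac r\rho\Big)^{\alpha-s}\rho^{-s}\Theta(\rho)\,\frac{d\rho}\rho .$$
By Hardy's inequality, $\|r^{-s}E(3r)\|_{L^p(\lambda)}\lesssim\|q\|_Y+\|g\|_Z$.

On $W^+$, interior estimates give $r|\nabla^2v|+r^2|\nabla^3v|\lesssim E(3r)$. Using (4.3) near $\Gamma$ and interior estimates elsewhere, we conclude that
$$\big\|\delta^{1-s-1/p}\big(|\nabla^2v|+\delta|\nabla^3v|\big)\big\|_{L^p(\Omega)}\lesssim\|q\|_Y+\|g\|_Z.$$

In case (a), apply Lemma 1(ii), with $j=1$ if $s\le1/2$ and $j=2$ otherwise. In case (b), the weight equals one. In case (c), $|\nabla^2v|\lesssim\delta^{s-1}$, and integration along nontangential paths gives $\nabla v\in C^{0,s}(\overline\Omega)$. In all cases $z=v+w\in X$, and (4.4) holds. ∎

Lemma 5 does not reach the exponent one, and the endpoint needs a further argument. We write $\tilde z$ as a single layer potential plus a regular term. Since $\tilde z=0$ outside $\Omega$, the potential is regular there. Where $|q|$ is large relative to its variation, Lemma 5 makes $\Gamma$ flat enough to reflect this regularity into $\Omega$.

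**Theorem 2.** *The conclusion of Theorem 1 also holds for $X=H^{5/2}(\Omega)$, $Y=H^1(\Gamma)$ and $Z=H^1(\Omega)$.*

*Proof.* Now $w\in H^3(\mathbb R^d)$ and $V\in H^1(\Gamma)$. If $z\in H^{5/2}(\Omega)$, then Lemma 1(i), applied to the components of $P$, gives $q\nu\in H^1(\Gamma)$. By (4.5) and difference quotients, $q\in H^1(\Gamma)$, with the required bound.

For the converse, assume $z\neq0$ and put $N=\|q\|_{1,\Gamma}+\|g\|_1$. Call a function of $(\xi,r)$ *good* if its $L^2(\lambda)$ norm is $\lesssim N$.

*Step 1: reduction.* Let $\mathcal S\psi=\Phi*(\psi\sigma)$ and $w_0=\Phi*(g1_\Omega)$. By (4.1), $\tilde z=\mathcal Sq-w_0$. Since $\nabla w_0=\Phi*(1_\Omega\nabla g)+\mathcal S(g\nu)$, Lemma 1(iv) gives
$$\int_{\{0<\delta<r_0\}}\delta|\nabla^3w_0|^2\lesssim N^2.$$
Put $A^\pm=r\sup_{W^\pm}|\nabla^3\mathcal Sq|$. Outside $\Omega$ we have $\mathcal Sq=w_0$, so $A^-$ is good by the mean value property and Fubini's theorem.

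It suffices to show that $A^+$ is good. Indeed, (4.3) then gives $\|\delta^{1/2}\nabla^3v\|\lesssim N$. Theorem 1 gives $\|v\|_2\lesssim N$, and Lemma 1(ii) completes the proof.

Let $c=c(\xi,r)$ be the mean of $q$ on $\Gamma\cap B_r(\xi)$, and define
$$m=m(\xi,r)=\|\nabla z\|+\|q\|_\Gamma+\sup_{r\le R\le r_0}\Big(\frac{\operatorname{osc}(q;R)}R+R^{-d/2}\|\nabla^2w\|_{L^2(B_R(\xi))}\Big).$$
Comparison of means on dyadic balls, together with the trace and Poincaré inequalities, gives
$$[q-c]_R+\operatorname{osc}(V;R)+\Theta(R)+R\{g\}_R\lesssim Rm\quad(r\le R\le r_0),\qquad|c|\lesssim m. \tag{4.6}$$

The maximal function $m^*(\eta)=\sup_{|\xi-\eta|<r}m(\xi,r)$ satisfies
$$\|m^*\|_\Gamma\lesssim N. \tag{4.7}$$
For the term with $q$, this follows from the Sobolev–Poincaré inequality with an exponent below two and the Hardy–Littlewood maximal theorem. By Poincaré's inequality, the term with $w$ is at most a constant times
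$$\|\nabla^2w\|_{L^2(\mathbb R^d)}+\sum_{\rho=2^{1-j}r_0,\ j\ge0}\rho^{1-d/2}\|\nabla^3w\|_{L^2(B_\rho(\eta))}.$$
Each summand has $L^2(\Gamma)$ norm $\lesssim\rho^{1/2}N$, which proves (4.7).

*Step 2: freezing the density.* Fix a finite atlas of $\Gamma$. In a chart centred within distance $r_0$ of $\xi$, let $\ell$ be the best affine approximation of $q$ on $B'_r(\xi')$, regarded as a function on $\mathbb R^d$. By (4.6), $|\ell-c|+r|\nabla\ell|\lesssim rm$ on $B_{3r}(\xi)$. Comparing best approximations on dyadic balls gives
$$\beta^*:=r\int_\Gamma\frac{|q-\ell|\,d\sigma(y)}{(r+|y-\xi|)^{d+1}}\lesssim\sum_{j\ge0,\ 2^jr\le r_0}2^{-j}\beta(\xi',2^jr)+rm.$$
The right-hand side is good by Lemma 1(v) and (4.7).

With $G_i(x)=\int_\Gamma(y_i-x_i)\nabla^3\Phi(x-y)\,d\sigma(y)$, we have, off $\Gamma$,
$$\nabla^3\mathcal Sq=\ell\,\nabla^3\mathcal S1+\sum_i(\partial_i\ell)\,G_i+\nabla^3\mathcal S(q-\ell).$$
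Put
$$b^\pm=r^2\sup_{W^\pm}|\nabla^3\mathcal S1|,\qquad b=b^++b^-+r\sum_i\sup_{W^+\cup W^-}|G_i|.$$
Then
$$\Big|A^\pm-\frac{|c|}r\,b^\pm\Big|\lesssim mb+\beta^*. \tag{4.8}$$

The kernels $\partial_{jk}\Phi$ and $x_i\partial_{jkl}\Phi=\partial_j(x_i\partial_{kl}\Phi)-\delta_{ij}\partial_{kl}\Phi$ are sums of first derivatives of odd kernels of degree $1-d$. The functions $\mathcal S1$ and $G_i$ are biharmonic off $\Gamma$. Interior estimates and Lemma 1(iv) therefore show that $b^2\lambda$ is a Carleson measure. By Carleson's embedding theorem and (4.7), $mb$ is good.

By (4.8), $|c|b^-/r$ is good, and it remains to show that $|c|b^+/r$ is good. Set
$$\varepsilon=\varepsilon(\xi,r)=rm/|c|\in(0,\infty],$$
and let $\varepsilon_0<1$ be a small constant, chosen below. Where $\varepsilon\ge\varepsilon_0$, we have $|c|b^+/r\le mb/\varepsilon_0$, which is good. From now on assume $\varepsilon<\varepsilon_0$.

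*Step 3: flatness.* Let $R_*=\min\{r_0,|c|/m\}$. By (4.6), $R_*\approx r/\varepsilon$. We first claim that $E(R_*)\lesssim R_*m$.

For $R_*\le\rho\le r_0$, (4.6) gives $[q]_\rho+\rho\{g\}_\rho\lesssim\rho m$. In $B_\rho(\xi)$ write $\tilde z=z_1+z_2$, with $z_1\in H_0^1(B_\rho(\xi))$ and $z_2$ harmonic. By (4.1), $\rho^{-d/2}\|\nabla z_1\|_{L^2}\lesssim\rho m$.

Let $0<\theta<1/2$. On $B_{\theta\rho}(\xi)$, the field $\nabla\tilde z$ differs in root mean square from the affine Taylor polynomial of $\nabla z_2$ by at most $C\theta^2\{\nabla z\}_\rho+C_\theta\rho m$. But $\nabla\tilde z$ vanishes on a ball of radius $\approx\theta\rho$ inside $B_{\theta\rho}(\xi)$, so the polynomial obeys a bound of the same form. Hence
$$\{\nabla z\}_{\theta\rho}\le C\theta^2\{\nabla z\}_\rho+C_\theta\,\rho m .$$
Fix $\theta$ with $C\theta\le1/2$ and iterate from $\rho=r_0$. This gives $\{\nabla z\}_{R_*}\lesssim R_*m$. Poincaré's inequality for $\nabla w$ now proves the claim.

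Apply Lemma 5 with $\alpha=3/4$, and then Lemma 3. For $r\le R\le R_*/2$ we get
$$|c|\operatorname{osc}(\nu;R)\le\operatorname{osc}(P;R)+\operatorname{osc}(V;R)+[q-c]_R\lesssim(R/R_*)^{3/4}R_*m .$$
Thus $\operatorname{osc}(\nu;R)\lesssim(\varepsilon R/r)^{3/4}$. This bound is trivial when $R\gtrsim R_*$.

Use the chart centred at $\xi=0$, and let $l$ be the affine function with the same mean and mean gradient as $\varphi$ on $B'_r$. Since $\nabla\varphi=-\nu'/\nu_d$, dyadic comparison and Poincaré's inequality give
$$R^{1-d}\int_{B'_R}\big(|\nabla(\varphi-l)|^2+R^{-2}|\varphi-l|^2\big)\lesssim(\varepsilon R/r)^{3/2}\qquad(R\ge r). \tag{4.9}$$
As $\varphi-l$ is $2M$-Lipschitz, we can choose $\varepsilon_0$ so that $|\varphi-l|\le r/8$ on $B'_{8r}$.

*Step 4: reflection.* Let $\Pi=\{y_d>l(y')\}$, with inner normal $e$. Let $y^*$ denote the mirror image of $y$ in $\partial\Pi$. Fix $x\in W^+$. Then $x^*\in W^-$, the ball $B_{3r/4}(x)$ lies in $\Omega\cap\Pi$, and the ball $B_{3r/4}(x^*)$ lies outside $\Omega\cup\Pi$.

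In an orthonormal frame containing $e$, put
$$K(y)=(\partial_{ijk}\Phi)(x-y)+(\partial_{ijk}\Phi)(x-y^*).$$
Then $\int_\Gamma K\,d\sigma=\partial_{ijk}\mathcal S1(x)\pm\partial_{ijk}\mathcal S1(x^*)$. Since $K$ is even with respect to $\partial\Pi$, outside the two balls we have
$$|K(y)|\lesssim(r+|y|)^{-d-1},\qquad|\partial_eK(y)|\lesssim\operatorname{dist}(y,\partial\Pi)\,(r+|y|)^{-d-3}.$$
Also $\int_{\partial\Pi}K=0$, because by harmonicity every third derivative of $\Phi$ is a sum of derivatives tangential to $\partial\Pi$. Gauss' theorem and the identity $1-\nu\cdot e=\frac12|\nu-e|^2$ yield
$$\int_\Gamma K\,d\sigma=\frac12\int_\Gamma K|\nu-e|^2\,d\sigma-\int_{\mathbb R^d}(1_\Omega-1_\Pi)\,\partial_eK\,dy .$$

Inside $B_{r_0}$ we have $|\nu-e|\lesssim|\nabla(\varphi-l)|$. The integral of $\operatorname{dist}(y,\partial\Pi)$ over the vertical segment between the two graphs is at most $|\varphi-l|^2$. The exterior of $B_{r_0}$ contributes $O(1)$. Using (4.9) and $r\lesssim\varepsilon$, we obtain
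$$\Big|\int_\Gamma K\,d\sigma\Big|\lesssim1+\sum_{j\ge0}(2^jr)^{-2}(2^j\varepsilon)^{3/2}\lesssim r^{-2}\varepsilon^{3/2}.$$
Therefore $b^+\lesssim b^-+\varepsilon^{3/2}$, that is,
$$\frac{|c|}r\,b^+\lesssim\frac{|c|}r\,b^-+m\,\varepsilon^{1/2}. \tag{4.10}$$

*Step 5: summation.* Fix $\xi$. For $i\in\mathbb Z$, let $I_i=\{r:\varepsilon<\varepsilon_0,\ 2^i\le m<2^{i+1}\}$. If $r<r'$ both lie in $I_i$, then (4.6) gives
$$|c(r)-c(r')|\le Cr'm(r)\le2C\varepsilon_0|c(r')|\le\tfrac12|c(r')|,$$
provided $\varepsilon_0$ is small. Hence $\varepsilon(r)\le4r/r'$. Letting $r'\to\sup I_i$ gives $\int_{I_i}\varepsilon\,dr/r\le4$. Consequently,
$$\int_{\{\varepsilon<\varepsilon_0\}}m^2\varepsilon\,\frac{dr}r\lesssim\sum_{2^i\le m^*(\xi)}4^i\lesssim m^*(\xi)^2.$$
By (4.7), the last term in (4.10) is good on $\{\varepsilon<\varepsilon_0\}$. So $A^+$ is good. ∎

## 5 Unique solvability and stability

From here on, $u$, $y$ and $z$ denote the optimal control, state and adjoint state.

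**Theorem 3.** *Let $\Omega$ be a bounded Lipschitz domain, $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$.*

(i) *Problem (2.3) is solvable if and only if $z\in H^2(\Omega)$. The solution is then unique, and*
$$\|z\|_2\approx\gamma\|y-y_f\|_1+\|y-y_d\|,$$
*with constants depending only on $\Omega$.*

(ii) *Let $0<s<1$ and $y_d\in H^{\max\{0,s-1/2\}}(\Omega)$, or let $s=1$ and $y_d\in H^1(\Omega)$. Then $u\in H^s(\Gamma)$ if and only if $z\in H^{3/2+s}(\Omega)$.*

*Proof.* For $s\le1/2$, part (ii) is Theorem 1(a) applied to (1.2). Part (i) follows from the case $s=1/2$, Lemma 2, and $\|y-y_f\|_1\approx\|u\|_{1/2,\Gamma}$.

For $s>1/2$, either condition in (ii) implies $y\in H^1(\Omega)$, by the case $s=1/2$. So $\Delta z=y_d-y$ satisfies the hypothesis of Theorem 1(a) or Theorem 2. ∎

**Remark.** Every $z_g$ occurs as an adjoint state: take $u=\gamma^{-1}\partial_{\mathbf n}z_g$ and $y_d=y_f+\mathcal Hu-g$. The existence assertion of [12, Theorem 1], which is made for all data, therefore needs $H^2$ regularity of the Dirichlet problem as a hypothesis. It is valid on convex domains and fails on nonconvex polygons and polyhedra. For polygons, this failure can also be read off from the expansions in [2].

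## 6 Stability for discrete solution

Let $\Omega$ be a Lipschitz polytope. Let $V_h$ be the continuous Lagrange space of degree $k\ge1$ on a shape-regular, quasi-uniform simplicial mesh of size $h$, and let $V_h^0=V_h\cap H_0^1(\Omega)$. The Galerkin approximation $(y_h,z_h)\in V_h\times V_h^0$ of (2.3) exists and is unique [12], whether or not (2.3) is solvable.

Du and Cai bound $y_h$ in $H^{1/2}(\Gamma)$ when $\Omega$ is convex. The next theorem identifies, on any such polytope, the data for which the discrete states are stable.

**Theorem 4.** *Let $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$, and let $h\to0$. If $z\in H^2(\Omega)$, then $\|y-y_h\|_1\to0$. Otherwise $\|y_h\|_1\to\infty$.*

*Proof.* Constants may depend on $\gamma$, $k$ and the mesh family. Suppose that $\|y_h\|_1$ is bounded along a sequence. Testing the second discrete equation with $z_h$ bounds $\|z_h\|_1$. A weak limit of $(y_h,z_h)$ solves (2.3), so $z\in H^2(\Omega)$ by Theorem 3.

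Now let $z\in H^2(\Omega)$, so that $y\in H^1(\Omega)$. Let $I_h$ be the Scott–Zhang projection. Then $\eta_h=\|y-I_hy\|_1\to0$. Let $\bar y_h\in I_hy+V_h^0$ satisfy the first discrete equation, and put $e=y-\bar y_h$. Since $I_h$ is a projection,
$$\|e\|_1+h^{-1/2}\|e\|_\Gamma\lesssim\eta_h.$$
By (2.1) and Galerkin orthogonality,
$$(e,g)=(\nabla e,\nabla(z_g-I_hz_g))-(e,\partial_{\mathbf n}z_g)_\Gamma\qquad\forall g\in L^2(\Omega).$$
So (2.2) gives $\|e\|\lesssim h^{1/2}\eta_h$.

The function $\theta=\bar y_h-y_h$ is discrete harmonic. Subtracting the second equations and testing with $\theta$ gives
$$\gamma\|\theta\|_\Gamma^2+\|\theta\|^2=(\nabla(z-I_hz),\nabla\theta)-\gamma(e,\theta)_\Gamma-(e,\theta).$$
The discrete Dirichlet principle and [12, Lemma 2] give $\|\nabla\theta\|\lesssim h^{-1/2}\|\theta\|_\Gamma$. For fixed $\rho>0$ and small $h$, the interior estimate of [23] gives $\|\nabla\theta\|_{L^2(\{\delta>\rho\})}\le C_\rho\|\theta\|$. Splitting the first term on the right at $\delta=\rho$, we obtain
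$$\|\theta\|_\Gamma+\|\theta\|\lesssim h^{1/2}\|\nabla^2z\|_{L^2(\Omega\cap\{\delta<2\rho\})}+C_\rho h\|z\|_2+h^{1/2}\eta_h .$$
Hence $\limsup_{h\to0}\|\theta\|_1\lesssim\|\nabla^2z\|_{L^2(\Omega\cap\{\delta<2\rho\})}$. Letting $\rho\to0$ completes the proof. ∎

## 7 Examples

### 7.1 Example one

Costabel [8] constructed, in every dimension $d\ge2$, a bounded $C^1$ domain on which every function in $H^{3/2+s}(\Omega)\cap H_0^1(\Omega)$, $s>0$, has zero gradient on $\Gamma$. By Theorem 3(ii), an optimal control on this domain either vanishes identically or belongs to no $H^s(\Gamma)$ with $s>0$.

Take $f=0$ and $y_d=1$. If $u$ were zero, then $\Delta z=1$, and (2.1) would give $0=\int_\Gamma\partial_{\mathbf n}z\,d\sigma=|\Omega|$. So, for constant data on a $C^1$ domain and every $\gamma>0$, the optimal control has no Sobolev regularity of positive order, and (2.3) has no solution.

### 7.2 Example two

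The cone of Alt and Caffarelli [1] shows that the Lipschitz hypothesis cannot simply be dropped. In $\mathbb R^3$ put $t=x_3/|x|$, and let $t_0\in(0,1)$ solve $t_0\operatorname{artanh}t_0=1$. Define
$$\Omega=\{0<|x|<1,\ |t|<t_0\},\qquad z=\chi(|x|)\,|x|\,(1-t\operatorname{artanh}t),$$
where $\chi$ is smooth, equals one near $0$ and vanishes near $1$. The domain is Lipschitz except at the origin.

The function $z$ vanishes on $\Gamma$, and $\Delta z$ is smooth and vanishes near the origin. By symmetry, $\partial_{\mathbf n}z$ is a constant multiple of $\chi(|x|)$. However, near the origin $\nabla z$ is nonconstant and homogeneous of degree zero. Thus $z$ belongs to none of $C^1(\overline\Omega)$, $W^{2,3}(\Omega)$ and $H^{5/2}(\Omega)$. The conclusions of Theorem 1(b) for $p\ge3$, Theorem 1(c) and Theorem 2 all fail on this domain.
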